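# Discrete-State Diffusion Models: Learnable by SGD, but with No Benign Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent sample complexity bounds for discrete-state diffusion models trained by stochastic gradient descent (SGD) assume that the score entropy satisfies the Polyak–Łojasiewicz (PL) condition. We ask whether a well-chosen network can meet this assumption whenever SGD can learn the data at all, and we show that it cannot. Assuming indistinguishability obfuscation and one-way functions, we construct a class of distributions on $\{\pm1\}^d$, with all scores in $[1/3,3]$, that minibatch SGD learns in polynomial time from the zero initialization. Yet no efficient network that fits the class satisfies the PL condition with polynomial constants. Changing the loss does not help, since every smooth and efficient per-example objective has nearly stationary points with constant error. We determine the cost on a hierarchy of subclasses: at level $r$ the best attainable condition number is $d^{\Theta(r)}$, while SGD needs $d^{O(1)}$ samples at every level. We also prove, without cryptography, that imposing the PL condition separately at each noise level can cost a factor $e^{\Omega(\sqrt d)}$ compared with sharing weights across levels.

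## 1 Introduction

Discrete-state diffusion models generate text, molecules and graphs by reversing a Markov chain that corrupts the data one symbol at a time (Austin et al., 2021; Campbell et al., 2022). The reverse chain is driven by ratios of neighbouring probabilities, called scores. A network learns them by minimizing the score entropy (Lou et al., 2024).

Early analyses took an accurate score as given (Chen and Ying, 2024; Zhang et al., 2025). Srikanth, Gaur and Aggarwal (2026) brought training into the analysis. They replace the empirical risk minimizer by finitely many SGD steps, assume that the population loss is smooth and satisfies the PL condition on the whole parameter space, and state a bound of $\widetilde O(\epsilon^{-2})$ samples. The PL and smoothness constants are suppressed in that bound. Whether such a guarantee is polynomial in the dimension therefore depends on how large these constants must be.

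They cannot be small for a computationally hard problem, and they may be large for a poorly chosen network. Neither fact limits the approach, because one may still hope that every tractable problem has *some* network with a benign landscape. This leads to our question.

> *If SGD can learn a class of bounded-score distributions in polynomial time, must there be an efficient score network whose loss satisfies the PL condition with polynomial constants?*

The answer is no. A landscape that is benign everywhere lets training make progress on a new task from wherever the previous task left it. We construct a very long sequence of easy tasks in which switching to the next task does not raise the expected value of any efficient loss. A benign landscape would then lower a bounded loss for too long.

Our contributions are as follows.

- **Learnability by SGD does not imply a benign landscape.** Theorems 1 and 2 separate the two. The lower bound covers all efficient architectures and all efficient per-example objectives, including surrogate losses and regularizers. Appendix E extends it to the strict saddle property.
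- **Matching bounds on the condition number.** Level $r$ of our hierarchy is decoded by $r+1$ rounds of averages. Its optimal PL condition number is $d^{\Theta(r)}$ (Corollary 1).
- **An unconditional benefit of weight sharing.** For an explicit class, one efficient network shared across noise levels is PL with polynomial constants. Any network that is PL at each level separately has constants $e^{\Omega(\sqrt d)}$, whatever its size (Theorem 3).

## 2 Related Work

### 2.1 Statistical Theory of Discrete-State Diffusion Models

Minimax rates are now known under bounded density ratios (Cho and Wu, 2026), under sparsity (Blunda et al., 2026), and for Markov random fields (Kumar and Deb, 2026). These results describe what an estimator can achieve. We study which hypotheses on the training landscape can hold.

### 2.2 Loss Landscapes and the Power of Gradient Descent

Karimi et al. (2016) developed the PL condition as a tool for nonconvex convergence. Masiha et al. (2026) prove oracle lower bounds under it, and Boumal et al. (2026) describe the structure of smooth, globally PL functions. Spurious minima are known for particular architectures (Safran and Shamir, 2018). Furman et al. (2026) show that benign landscapes can coexist with worst-case hardness, which is the direction opposite to ours.

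Abbe and Sandon (2020) and Abbe et al. (2021) show that SGD can simulate general learning algorithms, including every statistical query (SQ) algorithm, from a designed initialization. For the square loss and a fixed input distribution, Feldman (2012) shows more: efficient SQ learnability gives an efficient local improvement step from *every* hypothesis. Theorem 1 shows that the smooth analogue of this fails when the distribution itself is the unknown.

The usual obstructions that apply to all architectures show that the learning problem is hard for SQ or gradient methods (Blum et al., 1994; Shalev-Shwartz et al., 2017). They cannot give our separation, since our class is easy for both.

Several of our ingredients are borrowed. The orthogonality of parities is used as in the last two papers. Storing query answers in parameters follows Abbe et al. (2021). Our obfuscated programs are the privately constrained keys of Boneh, Lewi and Wu (2017), specialized to thresholds, and we analyse them by the puncturing method of Sahai and Waters (2014). A long unpredictable sequence also underlies Blum's (1994) separation of PAC and mistake-bound learning. Our potential argument is a computational version of the martingale obstruction to uniform convexity (Pisier, 1975).

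**Notation.** $U$ is the uniform law on the relevant cube, and $x^{\oplus i}$ is $x$ with coordinate $i$ flipped. Norms are Euclidean unless marked. All objects are indexed by a size parameter $\lambda$, which may range over any infinite set of integers. *Polynomial* means bounded by a polynomial in $\lambda$, and *negligible* means $\lambda^{-\omega(1)}$. Two families of random variables are *indistinguishable*, written $\approx$, if every polynomial-size circuit family has negligible advantage in telling them apart.

## 3 Preliminaries and Problem Formulation

### 3.1 Forward and reverse processes

We use uniform noise on the binary alphabet, so each coordinate of $x\in\{\pm1\}^d$ flips at rate $1/2$. Let $q_t$ be the law at time $t$ when $q_0=p$. The mean of a monomial of degree $j$ is multiplied by $e^{-jt}$. The score is $s_t(x)_i=q_t(x^{\oplus i})/q_t(x)$.

Fix a horizon $T=Kh\ge1$. A *score network* has parameters $\theta$ in a box $\Theta\subseteq\mathbb R^P$, that is, a product of closed and possibly unbounded intervals. We assume $0\in\Theta$. For $0\le k<K$ the network outputs $\hat s_{\theta,k}(x)=\exp f_{\theta,k}(x)\in\mathbb R^d$, continuously differentiably in $\theta$.

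The sampler starts from $U$. For $k=K-1,\dots,0$ it flips coordinate $i$ at rate $\hat s_{\theta,k}(x)_i/2$ for time $h$. Call its output law $\hat p_\theta$.

With $D_I(s\|\hat s)=\sum_i[\hat s_i-s_i+s_i\log(s_i/\hat s_i)]$, the score entropy is
$$\mathcal L_p=\sum_k\mathcal L_{p,k},\qquad \mathcal L_{p,k}(\theta)=\frac12\int_{kh}^{(k+1)h}\mathbb E_{q_t}D_I\big(s_t(x)\,\|\,\hat s_{\theta,k}(x)\big)\,dt\ \ge0 .$$
It equals the KL divergence between the true and learned reverse paths started from $q_T$, and it satisfies (Zhang et al., 2025)
$$D_{\rm KL}(p\|\hat p_\theta)\le de^{-T}\log2+\mathcal L_p(\theta).\tag{1}$$

### 3.2 The score entropy as an average

Let $\bar q_k=h^{-1}\int_{kh}^{(k+1)h}q_t\,dt$ and
$$\ell_k(\theta;x)=\frac h2\sum_i\Big[e^{f_{\theta,k}(x)_i}-1-f_{\theta,k}(x^{\oplus i})_i\Big].$$
The substitution $x\mapsto x^{\oplus i}$ gives $\mathbb E_{q_t}[s_t(x)_ig(x)]=\mathbb E_{q_t}g(x^{\oplus i})$ for every $g$. The forward equation gives $\frac{d}{dt}D_{\rm KL}(q_t\|U)=-\frac12\mathbb E_{q_t}\sum_is_t(x)_i\log s_t(x)_i$. Hence
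$$\mathcal L_{p,k}(\theta)=\mathbb E_{\bar q_k}\ell_k(\theta;x)+c_{p,k},\qquad c_{p,k}=D_{\rm KL}(q_{kh}\|U)-D_{\rm KL}(q_{(k+1)h}\|U)\ge0.\tag{2}$$
The constant $c_p=\sum_kc_{p,k}$ is the loss of the trivial score $\hat s\equiv1$.

### 3.3 Problem formulation

A *statistic* $\Phi(\theta;x)$ is a randomized function of the parameters and one clean example $x$. An *objective* is a function $\mathcal R_p(\theta)=\mathbb E_p\Phi(\theta;x)$ with $\nabla\mathcal R_p=\mathbb E_p\nabla_\theta\Phi$.

The main example is $\mathcal R_p=\mathcal L_p-c_p$. Its statistic, denoted $\ell$, draws $k$ uniformly, noises $x$ to a uniform time in $[kh,(k+1)h]$, and evaluates $K\ell_k$ at the result.

For a $\kappa$-smooth function $\mathcal R$ we measure stationarity by
$$\mathcal D(\mathcal R,\theta)=2\kappa\max_{\theta+\delta\in\Theta}\Big[-\langle\nabla\mathcal R(\theta),\delta\rangle-\frac\kappa2\|\delta\|^2\Big].$$
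This equals $\|\nabla\mathcal R(\theta)\|^2$ when $\Theta=\mathbb R^P$, and it is the standard replacement under constraints (Karimi et al., 2016). We ask whether a network and an objective can be chosen so that small $\mathcal D(\mathcal R_p,\theta)$ forces small $\mathcal L_p(\theta)$, for every $p$ in a given class.

## 4 Assumptions

The first three assumptions refer to a class $\mathcal P$ of data distributions.

**Assumption 1 (PL condition).** There is $\mu\in(0,1]$ such that, for all $p\in\mathcal P$ and $\theta\in\Theta$,
$$\tfrac12\mathcal D(\mathcal L_p,\theta)\ge\mu\big(\mathcal L_p(\theta)-\inf\mathcal L_p\big).$$

**Assumption 2 (Smoothness and initial gap).** There are integers $\kappa,\Delta\ge1$ such that, for all $p\in\mathcal P$, the gradient $\nabla\mathcal R_p$ is $\kappa$-Lipschitz, $\mathcal R_p(0)\le\Delta$, and $\mathcal R_p\ge-\Delta$.

All our classes have $c_p\le1$, so for the score entropy $\Delta$ just bounds the initial loss. We call $\kappa\Delta/\mu$ the *condition number*.

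Srikanth et al. (2026) impose smoothness and the PL condition on each $\mathcal L_{p,k}$. If every step receives its own copy of the parameters, then $\mathcal D$ and the infima add over steps, and the sum inherits both properties. Our lower bound thus covers per-step hypotheses too.

**Assumption 3 (Efficiency).** A statistic is *efficient* if two conditions hold. First, at rational $\theta$ it can be simulated to any polynomial number of bits in polynomial time, with polynomial advice. Second, $\mathbb E_p\|\Phi\|^2\le\mathrm{poly}(\lambda,\|\theta\|)$ for all $p\in\mathcal P$.

An objective is efficient if $\Phi$ and $\nabla_\theta\Phi$ are. A network is efficient if its score entropy objective is, and if $P$, $K$, $T$ and the description length of $\Theta$ are polynomial.

This includes every polynomial-size network with computable smooth activations whose scores, inverse scores and parameter derivatives are polynomially bounded. The polynomials may have any degree.

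**Assumption 4 (Cryptography).** One-way functions and indistinguishability obfuscation exist, with security against polynomial-size circuits.

We use this assumption through two standard objects.

- An *obfuscator* $\mathcal O$ is a randomized polynomial-time algorithm that maps a circuit to a circuit computing the same function. If $C$ and $C'$ have equal size and compute the same function, then $\mathcal O(C)\approx\mathcal O(C')$. Jain, Lin and Sahai (2021) construct one from well-studied assumptions.
- A *puncturable pseudorandom function* $\mathsf F_{\mathsf k}$ maps $\lambda^2$-bit integers to $\pm1$. From the key $\mathsf k$ and a point $n$ one can efficiently compute a key $\mathsf k\{n\}$ that evaluates $\mathsf F_{\mathsf k}$ everywhere except at $n$. Moreover $(\mathsf k\{n\},\mathsf F_{\mathsf k}(n))\approx(\mathsf k\{n\},\text{a uniform sign})$. Such functions follow from one-way functions (see Sahai and Waters, 2014). Multiplying by a random sign stored in the key, we may assume $\mathbb E_{\mathsf k}\mathsf F_{\mathsf k}(m)=0$ for every $m$.

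## 5 Theoretical Results

Throughout, $1/\epsilon\ge16$ is a polynomially bounded integer. Section 6.1 defines classes $\mathcal P_1\subseteq\dots\subseteq\mathcal P_\lambda$ on $\{\pm1\}^d$, depending on $\epsilon$, where $d\ge\lambda$ is a fixed polynomial in $\lambda$. Every member has $s_0(x)_i\in[1/3,3]$, so the bounded-score assumption of Srikanth et al. holds with an absolute constant.

**Theorem 1 (No benign landscape).** *Suppose Assumption 4 holds, and fix $r\ge1$. Take any efficient score network and any efficient objective on its parameters. Suppose the objective satisfies Assumption 2 on $\mathcal P_r$, with $\kappa$ polynomial and $\Delta<\lambda^r/26$. Then for all large $\lambda$ there are $p\in\mathcal P_r$ and $\theta\in\Theta$ with*
$$\mathcal L_p(\theta)\ge\frac18\qquad\text{and}\qquad\mathcal D(\mathcal R_p,\theta)\le\frac{26\,\kappa\Delta}{\lambda^r}.$$

**Theorem 2 (Sample complexity and KL guarantee).** *The following hold for large $\lambda$, with absolute constants in the exponents.*

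1. *There is an efficient network, with $\kappa\le(d/\epsilon)^{O(1)}$, on which projected minibatch SGD on the score entropy learns all of $\mathcal P_\lambda$. Started at $0$ with step size $1/(2\kappa)$, it uses $(d/\epsilon)^{O(1)}\log(2/\delta)$ samples and achieves $D_{\rm KL}(p\|\hat p_\theta)\le\epsilon$ with probability at least $1-\delta$.*
2. *For each $r\le\lambda$ there is an efficient network whose score entropy satisfies Assumptions 1 and 2 on $\mathcal P_r$, with $\inf\mathcal L_p\le\epsilon$ and condition number at most $(d/\epsilon)^{O(r)}$.*

**Corollary 1.** *Suppose Assumption 4 holds and $\epsilon=1/d$. Consider efficient networks whose score entropy satisfies Assumptions 1 and 2 and has $\inf\mathcal L_p\le1/16$ throughout the class. On $\mathcal P_r$, for fixed $r$, the best condition number is $d^{\Theta(r)}$. On $\mathcal P_\lambda$ every such network has condition number $d^{\omega(1)}$, although SGD learns this class in time $d^{O(1)}$.*

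*Proof.* Suppose $\kappa\Delta/\mu<\lambda^r/208$ on $\mathcal P_r$ for infinitely many $\lambda$. Theorem 1 applies along these $\lambda$. At its point $\theta$, Assumption 1 gives $\mu/8\le26\kappa\Delta/\lambda^r$, a contradiction. The remaining claims follow from Theorem 2 and $\mathcal P_r\subseteq\mathcal P_\lambda$. ∎

The next result needs neither cryptography nor a limit on network size.

**Theorem 3 (Weight sharing).** *For large $\lambda$ and $d=\lambda^2+3\lambda+1$ there is an explicit class $\mathcal Q$, with scores in $[1/3,3]$, such that:*

1. *The score entropy of some efficient network satisfies Assumptions 1 and 2 on $\mathcal Q$, with $\inf\mathcal L_p\le\epsilon$. Its condition number, its gradient variance and $K$ are at most $(d/\epsilon)^{O(1)}$.*
2. *Take any network with $h\le1/\lambda$. Suppose that, for every $p\in\mathcal Q$, each $\mathcal L_{p,k}$ satisfies the PL inequality with constant $\mu$, each $\nabla\ell_k$ has variance at most $\sigma^2$ under $\bar q_k$, and $\sum_k\inf\mathcal L_{p,k}\le10^{-3}$. Then $K\sigma^2/\mu\ge10^{-4}\,2^{\lambda}$.*

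## 6 Proof of Theorem 1

### 6.1 The distributions

An example $x=(x_0,u,y)$ has three independent parts: a uniform bit $x_0$, a *hint* $u$ with law $\nu$, and a string $y=(y_{j,+},y_{j,-})_{j\le\lambda}$. For $z\in\{\pm1\}^\lambda$ let $\chi_z(y)=\prod_jy_{j,z_j}$. These $2^\lambda$ parities are orthonormal under $U$. For $b\in\{0,1\}$ define
$$p[\nu,z,b]=U\otimes\nu\otimes\big(1+\tfrac b2\chi_z\big)U.\tag{3}$$
The hint will reveal $z$, but only through an adaptive search.

**Records.** For keys $\mathsf k,\mathsf k'$ and a threshold $n$, consider the circuit
$$C[\mathsf k,\mathsf k',n](m)=\begin{cases}\mathsf F_{\mathsf k}(m),&m\le n,\\ \mathsf F_{\mathsf k'}(m),&m>n.\end{cases}$$
Pad all these circuits, and their variants in Appendix B.1, to one polynomial size.

Fix keys $\mathsf k_1,\dots,\mathsf k_\lambda$. Let $\pi_n$ be the law of the *record*
$$w=\big(i,\ \mathcal O(C[\mathsf k_i,\mathsf k',n])\big),$$
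where $i\in[\lambda]$ is uniform, and $\mathsf k'$ and the coins of $\mathcal O$ are fresh. For a given $i$, the outputs up to position $n$ are the same in all records, and later outputs average to zero. The secret is the last frozen value,
$$z_n=\big(\mathsf F_{\mathsf k_1}(n),\dots,\mathsf F_{\mathsf k_\lambda}(n)\big).$$

**Hints.** Write records as sign strings of a fixed length. Encode a record by repeating each sign $\lambda$ times and flipping each copy independently with probability $1/4$. Put $\alpha=\epsilon/(4d)$. Under the law $\nu_n$, the hint is an encoded record from $\pi_n$ with probability $\alpha$, and is uniform otherwise. Convexity gives $D_{\rm KL}(\nu_n\|U)\le\alpha d\log2\le\epsilon/4$.

**Classes.** Put $p_n^b=p[\nu_n,z_n,b]$. The class $\mathcal P_r$ consists of all $p_n^b$ with $0\le n<\lambda^r$, with $b\in\{0,1\}$, and with any choice of keys.

The law $\nu_n$ is a mixture of product laws whose neighbouring ratios lie in $[1/3,3]$, so its own ratios lie there too. The same holds for the last factor of (3). This proves the score bound.

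### 6.2 Three lemmas

From now on the keys $\mathsf k_1,\dots,\mathsf k_\lambda$ are independent and random. The proofs of the lemmas are in Appendix B.

**Lemma 1 (One new record).** *Let $V$ be a list of polynomially many records, with a prescribed number from each of $\pi_0,\dots,\pi_{n-1}$. Let $w_n\sim\pi_n$ and $w_{n-1}\sim\pi_{n-1}$ be further records. All records are independent given the keys. Then:*

- *(a) $(V,w_n)\approx(V,w_{n-1})$, if $n\ge1$.*
- *(b) $(V,w_n,z_n)\approx(V,w_n,z')$, where $z'$ agrees with $z_n$ at the index $i$ named in $w_n$ and is uniform elsewhere.*

**Lemma 2 (Switching error and parity error).** *Let $N\le\lambda^\lambda$ be polynomial and $n<N$. Let $\theta$, with $\|\theta\|_\infty\le N$, be computed in polynomial time from $V$. Let $\Phi$ be an efficient statistic of polynomial dimension. Then, uniformly in $n$:*

- *(a) $\big\|\mathbb E\big[\mathbb E_{p_n^0}\Phi(\theta;x)-\mathbb E_{p_{n-1}^0}\Phi(\theta;x)\big]\big\|$ is negligible, if $n\ge1$.*
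- *(b) $\mathbb E\big\|\mathbb E_{p_n^1}\Phi(\theta;x)-\mathbb E_{p_n^0}\Phi(\theta;x)\big\|^2$ is negligible.*

*The outer expectations are over the keys and $\theta$.*

**Lemma 3 (Optimization error).** *Let $\mathcal R$ be $\kappa$-smooth, and let $\mathcal B\subseteq\Theta-\theta$ be closed and convex with $0\in\mathcal B$. For a vector $g$ put*
$$D_{\mathcal B}(g)=2\kappa\max_{\delta\in\mathcal B}\Big[-\langle g,\delta\rangle-\frac\kappa2\|\delta\|^2\Big].$$
*If $\delta^+$ is the projection of $-\hat g/(2\kappa)$ onto $\mathcal B$, then for every $g$,*
$$\mathcal R(\theta+\delta^+)\le\mathcal R(\theta)-\frac{D_{\mathcal B}(g)}{6\kappa}+\frac{\|\hat g-\nabla\mathcal R(\theta)\|^2+\|\hat g-g\|^2}{2\kappa}.$$
*Moreover, if $\mathcal B=(\Theta-\theta)\cap[-1,1]^P$, then $D_{\mathcal B}(g)\ge\min\{D_{\Theta-\theta}(g),\kappa^2\}$.*

### 6.3 Training along the sequence

Let $N=\lambda^r$ and write $\mathcal R_n=\mathcal R_{p_n^0}$. Start at $\theta_0=0$ and take one step on each of the tasks $p_0^0,\dots,p_{N-1}^0$.

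At step $n$, a polynomial batch from $p_n^0$ gives an estimate $\hat g_n$, rounded to a fixed polynomial number of bits, with
$$\mathbb E\|\hat g_n-\nabla\mathcal R_n(\theta_n)\|^2\le\frac1{10N}.$$
Set $\theta_{n+1}=\theta_n+\delta^+$, with $\delta^+$ as in Lemma 3 and $\mathcal B=(\Theta-\theta_n)\cap[-1,1]^P$. Then $\|\theta_n\|_\infty\le N$, and $\theta_n$ is computed in polynomial time from records of $\pi_0,\dots,\pi_{n-1}$. So Lemma 2 applies to it.

We evaluate $\theta_n$ on the task $p_n^1$, in which the parity is present. Put
$$G_n=\min\{\mathcal D(\mathcal R_{p_n^1},\theta_n),\ \kappa^2\}.$$
Apply Lemma 3 to $\mathcal R_n$ with $g=\nabla\mathcal R_{p_n^1}(\theta_n)$. By Lemma 2(b), $\mathbb E\|g-\nabla\mathcal R_n(\theta_n)\|^2$ is negligible. Therefore
$$\mathbb E\,\mathcal R_n(\theta_{n+1})\le\mathbb E\,\mathcal R_n(\theta_n)-\frac{\mathbb E\,G_n}{6\kappa}+\frac{3}{20\kappa N}+\mathrm{negl}.$$
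By Lemma 2(a), passing to the next task costs almost nothing:
$$\mathbb E\,\mathcal R_{n+1}(\theta_{n+1})\le\mathbb E\,\mathcal R_n(\theta_{n+1})+\mathrm{negl}.\tag{4}$$
The objective starts at most at $\Delta$ and ends at least at $-\Delta$. Summing over $n$ gives, for large $\lambda$,
$$\sum_{n<N}\mathbb E\,G_n\le12\kappa\Delta+\tfrac9{10}+\mathrm{negl}\le13\kappa\Delta .$$
Choose $n$ uniformly. By Markov's inequality, $G_n\le26\kappa\Delta/N$ with probability at least $1/2$. This bound is smaller than $\kappa^2$, so it also holds for $\mathcal D(\mathcal R_{p_n^1},\theta_n)$.

It remains to show that $\theta_n$ has large loss. By (2) and $\mathcal L_{p_n^0}\ge0$,
$$\mathcal L_{p_n^1}(\theta_n)\ge c_{p_n^1}-c_{p_n^0}-\big|\mathbb E_{p_n^1}\ell-\mathbb E_{p_n^0}\ell\big|.\tag{5}$$
The parts of (3) are independent, so only $y$ contributes to the difference of constants. Bounding its KL divergence at time $T$ by the $\chi^2$ divergence, we get
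$$c_{p_n^1}-c_{p_n^0}\ge\tfrac34\log\tfrac32-\tfrac14\log2-\tfrac14e^{-2\lambda T}>0.13 .$$
By Lemma 2(b), the last term of (5) is at most $0.005$ with probability $1-o(1)$. Hence both conclusions of Theorem 1 hold together with probability at least $1/2-o(1)$. ∎

## 7 Conclusion

Under Assumption 4, global landscape conditions cannot account for everything that SGD learns in discrete-state diffusion, even with free choice of the network and the loss. The bad points are found by gradient steps on other members of the same class. The network of Theorem 2(1) satisfies the PL inequality on a region that depends on the data and contains the initialization. Hypotheses of that form escape the obstruction.

Our classes and networks are built for the separation, and we make no claim about natural data. The classes depend on the target accuracy, and Theorem 1 concerns objectives that average over single examples. It remains open whether a weaker assumption than obfuscation suffices.

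# Supplementary Material

## A Network and Training Algorithm

For the upper bounds take $h=\epsilon/(16d)$ and $T=\lceil\log(4d/\epsilon)\rceil$. Let $\bar\nu$ be the law of the hint at a uniform time in $[0,h]$.

### A.1 Readouts

A *readout* has $Q$ queries divided into $L$ rounds, with query $j$ in round $l(j)$. For each $a\in\{\pm1\}^Q$ it specifies polynomial-time functions $g_j^a(u)\in[-1,1]$. The function $g_j^a$ depends only on the entries of $a$ from rounds before $l(j)$.

The readout has *margin* $\tau$ on a pair $(\nu,z)$ if there is an $a$ whose last round equals $z$ and for which
$$a_j\,\mathbb E_{\bar\nu}\,g_j^a\ge\tau\qquad\text{for all }j.$$

**Lemma 4.** *For large $\lambda$, one readout with $L=r+1$ and $Q\le2\lambda(r+1)$ has margin $\tau=\alpha/(5\lambda)$ on every pair $(\nu_n,z_n)$ occurring in $\mathcal P_r$.*

*Proof.* Decode $u$ by the signs of its block averages. Reject if some average has magnitude below $1/4$, or if the result is not an index followed by a circuit. Let $\phi_{i,m}(u)$ be the output of the decoded circuit at $m$ if the decoded index is $i$, and $0$ otherwise.

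At times $t\le h$, each copy of a sign has correlation at least $0.45$ with that sign. By Hoeffding's inequality, an encoded record is decoded correctly except with probability $de^{-\lambda/50}$. A uniform string is rejected except with probability $2e^{-\lambda/32}$. Thus, up to an exponentially small error,
$$\mathbb E_{\bar\nu_n}\phi_{i,m}=\frac\alpha\lambda\,\mathsf F_{\mathsf k_i}(m)\,\mathbf 1\{m\le n\}.$$

The two queries $\frac12(\pm\phi_{1,m}-\frac{\alpha}{2\lambda})$ therefore have means of magnitude at least $\tau$. One of the means is positive exactly when $m\le n$.

Round $l\le r$ finds digit $l$ of $n$ in base $\lambda$, starting from the most significant. Let $n'$ be the number formed by the digits found so far, followed by zeros. Ask the two queries at $m=n'+c\lambda^{r-l}$ for each $1\le c<\lambda$. The digit is the number of $c$ that receive a positive answer. This rule is defined for every sign vector. The last round asks $\phi_{i,n}$ for $i\in[\lambda]$, and its answers are $z_n$. ∎

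### A.2 The network

Fix a readout and a weight $W\ge1$. The parameters are $\theta=(v,\beta)\in[-1,1]^Q\times[0,1]$. Write $g_j^v$ for $g_j^{\operatorname{sign}v}$, and $z^v$ for the signs of the last round of $v$.

Define the gate $\Lambda(t)=6s^5-15s^4+10s^3$, where $s=\min\{2|t|,1\}$. It is $C^2$, increases with $|t|$, and equals $1$ for $|t|\ge1/2$. It vanishes at $0$ together with two derivatives, and $|\Lambda'|\le4$, $|\Lambda''|\le24$. Put
$$\omega_l(v)=\prod_{l(j)<l}\Lambda(v_j),\qquad A(\theta)=\beta\prod_{l(j)=L}\Lambda(v_j),$$
$$\psi_v(u)=3-\frac1Q\sum_jW^{-l(j)}\,\omega_{l(j)}(v)\,v_j\,g_j^v(u)\in[2,4].$$
Let $\Gamma(\psi)$ be the positive solution of $e^\Gamma-\Gamma=\psi$, which is smooth on $[2,4]$. Let
$$\rho_k=\frac1h\int_{kh}^{(k+1)h}e^{-\lambda t}\,dt,\qquad\gamma_k=\log\frac{2+\rho_k}{2-\rho_k}.$$
The log-score $f_{\theta,k}(x)$ equals

- $\Gamma(\psi_v(u))$ on the coordinate $x_0$, when $k=0$;
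- $-A(\theta)\,\gamma_k\,\chi_{z^v}(y)$ on the $\lambda$ coordinates that appear in $\chi_{z^v}$;
- $0$ in all other cases.

The sign of $v_j$ matters only in terms that carry the factor $\Lambda(v_j)$, so the network is $C^2$ in $\theta$. Its loss on one example is
$$K\ell_k=\frac T2\,\mathbf 1\{k=0\}\big(\psi_v(u)-1\big)+\frac{T\lambda}2\Big(e^{-A\gamma_k\chi_{z^v}}-1-A\gamma_k\chi_{z^v}\Big).\tag{6}$$
The gradient and Hessian of (6) have norm $O(T\lambda Q)$. We may therefore take an integer $\kappa=O(T\lambda Q)$ with $\kappa\ge53T\lambda$, and $\Delta=1$. The network is efficient whenever $W$ is a polynomially bounded integer.

**Training.** Start at $\theta=0$. Repeatedly average the gradient of (6) over a fresh batch, take a step of size $1/(2\kappa)$, and project onto $\Theta$.

## B Intermediate Lemmas

### B.1 Proof of Lemma 1

Puncture $\mathsf k_1,\dots,\mathsf k_\lambda$ at $n$. Also puncture at $n$ the fresh key $\mathsf k'$ of the additional record.

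Every circuit in $V$ has threshold below $n$, so it never uses $\mathsf F_{\mathsf k_j}(n)$. Replacing $\mathsf k_j$ by $\mathsf k_j\{n\}$ leaves its function unchanged.

The additional circuit is equivalent to one that uses $\mathsf k_i\{n\}$ below $n$, uses $\mathsf k'\{n\}$ above $n$, and outputs a stored sign $c$ at $n$. Here $c=\mathsf F_{\mathsf k_i}(n)$ for $w_n$, and $c=\mathsf F_{\mathsf k'}(n)$ for $w_{n-1}$.

Make these polynomially many replacements one at a time. Each is indistinguishable by the security of $\mathcal O$, even to a distinguisher that knows all keys.

The experiment now uses these $\lambda+1$ keys only through their punctured versions and their values at $n$. By punctured pseudorandomness, we may replace the values one at a time by independent uniform signs.

In (a), both sides then have a uniform sign $c$ that is independent of everything else, so they have the same law. In (b), on both sides the last component equals $c$ at index $i$, and its other entries are uniform and independent of everything else. These laws agree as well. ∎

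### B.2 Proof of Lemma 2

It suffices to treat one coordinate of $\Phi$. The bounds are uniform over coordinates and over $n$, because the worst choice can be given to the distinguisher as advice.

Let $M$ be a polynomial bound on the second moment of $\Phi$ for $\|\theta\|_\infty\le N$. Truncating $\Phi$ at $\pm M\lambda^c$ changes its mean under any class member by at most $\lambda^{-c}$. Since $c$ is arbitrary, it suffices to treat polynomially bounded $\Phi$. After scaling, we may assume $|\Phi|\le1$.

**(a)** A record from $\pi_m$ can be turned into an example from $p_m^0$ by an efficient procedure that does not depend on $m$. Evaluating $\Phi$ on this example is an efficient bounded test of $(V,w)$. Now apply Lemma 1(a).

**(b)** Let $\bar\Phi(w,y)$ be the mean of $\Phi$ given $\theta$, the record $w$ and the clean string $y$. Put
$$\hat\Phi(w,z)=\mathbb E_{y\sim U}\big[\bar\Phi(w,y)\chi_z(y)\big].$$
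By (3), the difference in (b) equals $\frac12\mathbb E_{w\sim\pi_n}\hat\Phi(w,z_n)$. By Jensen's inequality it is enough to bound $\mathbb E\,\hat\Phi(w_n,z_n)^2$.

Given $(\theta,w,z)$, the product of two independent draws of $\Phi\chi_z(y)$, with $y\sim U$, is an efficient bounded test with mean $\hat\Phi(w,z)^2$. So Lemma 1(b) lets us replace $z_n$ by $z'$ at negligible cost.

Given $\theta$, $w_n$ and $z'_i$, the vector $z'$ is uniform over $2^{\lambda-1}$ values. Bessel's inequality gives $\sum_z\hat\Phi(w,z)^2\le1$. Hence $\mathbb E\,\hat\Phi(w_n,z')^2\le2^{1-\lambda}$. ∎

### B.3 Proof of Lemma 3

Smoothness and Young's inequality give
$$\mathcal R(\theta+\delta^+)-\mathcal R(\theta)\le\langle\hat g,\delta^+\rangle+\kappa\|\delta^+\|^2+\frac{\|\hat g-\nabla\mathcal R(\theta)\|^2}{2\kappa}.$$
The step $\delta^+$ minimizes $\langle\hat g,\delta\rangle+\kappa\|\delta\|^2$ over $\mathcal B$. Compare it with $\delta^*/3$, where $\delta^*$ attains $D_{\mathcal B}(g)$. By Young's inequality again,
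$$\langle\hat g,\tfrac13\delta^*\rangle+\tfrac\kappa9\|\delta^*\|^2\le\tfrac13\Big[\langle g,\delta^*\rangle+\tfrac\kappa2\|\delta^*\|^2\Big]+\frac{\|\hat g-g\|^2}{2\kappa}.$$
The bracket equals $-D_{\mathcal B}(g)/(2\kappa)$, which proves the first claim.

For the second, let $\delta^*$ attain $D_{\Theta-\theta}(g)$. If $\|\delta^*\|_\infty\le1$ we are done. Otherwise put $t=1/\|\delta^*\|_\infty$. Optimality along the segment from $0$ to $\delta^*$ gives $-\langle g,\delta^*\rangle\ge\kappa\|\delta^*\|^2$. The step $t\delta^*\in\mathcal B$ thus has value at least $\kappa t\|\delta^*\|^2/2\ge\kappa/2$, and $D_{\mathcal B}(g)\ge\kappa^2$. ∎

## C Proof of Theorem 2

### C.1 The landscape

**Lemma 5.** *Let $p=p[\nu,z,b]$ with $D_{\rm KL}(\nu\|U)\le\epsilon/4$. Suppose the readout has margin $\tau$ on $(\nu,z)$, with answers $a$. Put $\theta^*=(a,b)$ and $\xi=h\tau W^{-L}/(4Q)$. Consider either of two settings:*

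- *$W=1$ and $\Omega=\{\theta\in\Theta: a_jv_j\ge0\text{ for all }j\}$;*
- *$W\ge8Q/\tau$ and $\Omega=\Theta$.*

*Then $\theta^*$ minimizes $\mathcal L_p$ on $\Omega$, and $\mathcal L_p(\theta^*)\le\epsilon/2$. Moreover, with $\mu=10^{-10}\xi^4$,*
$$\tfrac12\mathcal D(\mathcal L_p,\theta)\ge\mu\big(\mathcal L_p(\theta)-\mathcal L_p(\theta^*)\big)\qquad\text{for all }\theta\in\Omega.$$

*Proof.* Let $e=b\,\mathbf 1\{z^v=z\}$. Since $\mathbb E_{\bar q_k}\chi_{z^v}=e\rho_k/2$, equation (6) gives
$$\mathcal L_p(\theta)=c_p+h-H(v)+J_e(A),$$
where
$$H(v)=\frac h{2Q}\sum_jW^{-l(j)}\omega_{l(j)}(v)\,v_j\,\mathbb E_{\bar\nu}g_j^v,$$
$$J_e(A)=\frac{\lambda h}2\sum_k\Big[\cosh(A\gamma_k)-1-\frac{e\rho_k}2\big(\sinh(A\gamma_k)+A\gamma_k\big)\Big].$$

We have $J_e(0)=0$. Also $J_e'(e)=0$, because $\tanh(\gamma_k/2)=\rho_k/2$. Next, $\rho_k\le\gamma_k\le\rho_k\log3$, and comparison with $\int e^{-2\lambda t}dt$ gives $0.05\le\lambda h\sum_k\rho_k^2\le1$. It follows that
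$$\tfrac1{100}\le J_e''\le2\quad\text{on }[0,1].$$
In particular $|J_e|\le1$, and $\mathcal L_p$ varies by at most $3$ over $\Theta$.

**Case 1: some $j$ has $a_jv_j<1/2$.** Choose such a $j$ in the earliest possible round $l$. All earlier coordinates have the correct sign and gate value $1$. So term $j$ contributes at least $h\tau W^{-l}/(2Q)$ to $a_j\partial_jH$.

The only other terms that depend on $v_j$ belong to later rounds. In the first setting they contribute nonnegative amounts, because all signs are correct and $\Lambda$ increases with $|v_j|$. In the second setting their total magnitude is at most $2hW^{-l-1}\le h\tau W^{-l}/(4Q)$. In both settings $a_j\partial_jH\ge\xi$.

Now consider $J_e(A)$. If $e=1$, then $J_1'\le0$ and $a_j\partial_jA\ge0$, so $-a_j\partial_j\mathcal L_p\ge\xi$. If $e=0$ and $A\le\xi/16$, then $|\partial_jJ_0(A)|\le8A\le\xi/2$, so $-a_j\partial_j\mathcal L_p\ge\xi/2$. In these two situations let $\delta$ add $a_j/2$ to $v_j$.

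If $e=0$ and $A>\xi/16$, let $\delta$ set $\beta$ to $0$. Then $-\langle\nabla\mathcal L_p,\delta\rangle=AJ_0'(A)\ge A^2/100$.

In every situation, $\theta+\delta\in\Omega$, $\|\delta\|\le1$, and
$$-\langle\nabla\mathcal L_p,\delta\rangle\ge\zeta:=\xi^2/25600 .$$
So $\theta$ is not a minimizer on $\Omega$. The step $(\zeta/\kappa)\delta$ shows that $\mathcal D\ge\zeta^2\ge6\mu$, which implies the claimed inequality.

**Case 2: $a_jv_j\ge1/2$ for all $j$.** On this box all gates equal $1$ and have zero derivative. Up to a constant,
$$\mathcal L_p=-\sum_jc_ja_jv_j+J_b(\beta),\qquad c_j\ge\xi .$$
This function is convex and is minimized at $\theta^*$. By Case 1 and compactness, $\theta^*$ minimizes $\mathcal L_p$ on all of $\Omega$.

Put $E=\mathcal L_p(\theta)-\mathcal L_p(\theta^*)$ and $\delta=\theta^*-\theta$. Convexity gives $-\langle\nabla\mathcal L_p,\delta\rangle\ge E$. Also $E\ge\xi\|v-a\|_1+(\beta-b)^2/200\ge\xi\|\delta\|^2$. The step $(\xi/\kappa)\delta$ then gives $\mathcal D\ge\xi E\ge2\mu E$.

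**The loss at $\theta^*$.** By (2), the hint coordinates contribute at most $D_{\rm KL}(\nu\|U)\le\epsilon/4$. The bit $x_0$ contributes at most $3h/2$. The string $y$ contributes nothing if $b=0$.

If $b=1$, only the $\lambda$ coordinates of $\chi_z$ contribute. There the true and learned scores are at most $3$, and during step $k$ their logarithms differ by at most $\frac43\lambda he^{-\lambda kh}$. Each coordinate of $D_I$ is at most $3/2$ times the square of this difference. The contribution is therefore at most
$$\tfrac43\lambda^3h^3\sum_ke^{-2\lambda kh}\le2\lambda^2h^2 .$$
The three contributions add to at most $\epsilon/2$. ∎

### C.2 Completing the proof

Part 2 follows from Lemmas 4 and 5 with $W=\lceil8Q/\tau\rceil$, since then $1/\xi\le(d/\epsilon)^{O(r)}$.

For part 1 take $r=\lambda$ and $W=1$. Now $1/\mu\le(d/\epsilon)^{O(1)}$ and $0\in\Omega$. Run $\lceil(3\kappa/\mu)\log(24/\epsilon)\rceil$ steps. Call a batch *good* if:

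1. its gradient has squared error at most $\mu\epsilon/24$;
2. for each $j$, its average of $\mathbf 1\{k=0\}\,a_jg_j^a(u)$ is nonnegative.

The averages in the second condition have means at least $\tau/K$, and per-example gradients are polynomially bounded. By Hoeffding's inequality and a union bound, batches of size $(d/\epsilon)^{O(1)}\log(2/\delta)$ are all good with probability at least $1-\delta$.

A good batch keeps the iterate in $\Omega$. On $\Omega$, every query that affects the gradient is the correct query $g_j^a$. By the second condition, the first term of (6) can therefore only increase each $a_jv_j$. The derivative in $v_j$ of the second term of (6) has magnitude at most
$$2.2\,T\lambda\,|\Lambda'(v_j)|\le53T\lambda|v_j|\le\kappa|v_j|,$$
so it moves $v_j$ by at most $|v_j|/2$. Projection onto $\Theta$ preserves signs.

Let $E_n=\mathcal L_p(\theta_n)-\mathcal L_p(\theta^*)$. Lemma 3, with $\mathcal B=\Theta-\theta_n$ and $g=\nabla\mathcal L_p(\theta_n)$, together with Lemma 5 gives
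$$E_{n+1}\le\Big(1-\frac\mu{3\kappa}\Big)E_n+\frac{\mu\epsilon}{24\kappa}.$$
Since $E_0\le3$, the final gap is at most $\epsilon/4$. Hence $\mathcal L_p\le3\epsilon/4$, and (1) yields $D_{\rm KL}(p\|\hat p_\theta)\le\epsilon$. ∎

## D Proof of Theorem 3

Let the hint be $u=(u',u'')\in\{\pm1\}^\lambda\times\{\pm1\}^{\lambda^2}$, and let $\nu_z$ have density
$$1+\frac\epsilon\lambda\Big(\prod_iu''_i\Big)\sum_jz_ju'_j$$
with respect to $U$. Put $p_z=p[\nu_z,z,1]$ and $\mathcal Q=\{p_z:z\in\{\pm1\}^\lambda\}$. The density above lies in $[15/16,17/16]$, so the scores lie in $[1/3,3]$. Also $D_{\rm KL}(\nu_z\|U)\le\epsilon^2/\lambda$.

**Part 1.** The queries $g_j=u'_j\prod_iu''_i$ form a one-round readout with margin $\epsilon/(2\lambda)$. Apply Lemma 5 with $W=\lceil8Q/\tau\rceil$. The variance bound follows from (6).

**Part 2.** Let $k_0=\lceil1/(\lambda h)\rceil$, so that $1/\lambda\le k_0h\le2/\lambda$. For $k\ge k_0$ the noise has almost erased the hint. The density of $\bar q_k$ under $p_z$ is then
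$$1+\tfrac12\rho_k\chi_z+\eta_{z,k},\qquad|\eta_{z,k}|\le e^{-\lambda},$$
and it is at least $1/4$.

*A common stationary point.* Fix $\iota>0$. For each $k\ge k_0$, let $\theta_k$ minimize $\mathcal L_{U,k}(\theta)+\iota\|\theta\|$ over $\Theta$. This point does not depend on $z$. Every feasible step $\delta$ satisfies $\langle\nabla\mathcal L_{U,k}(\theta_k),\delta\rangle\ge-\iota\|\delta\|$. Hence, for any $\kappa$,
$$\mathcal D(\mathcal L_{p_z,k},\theta_k)\le\big(\iota+\|e_{z,k}\|\big)^2,\qquad e_{z,k}=\nabla\mathcal L_{p_z,k}(\theta_k)-\nabla\mathcal L_{U,k}(\theta_k).$$

Let $G=\nabla\ell_k-\mathbb E_U\nabla\ell_k$ at $\theta_k$. The lower bound on the density gives $\mathbb E_U\|G\|^2\le4\sigma^2$. By (2),
$$e_{z,k}=\mathbb E_U\big[(\tfrac12\rho_k\chi_z+\eta_{z,k})\,G\big].$$
For uniform $z$, Bessel's inequality and Cauchy–Schwarz give $\mathbb E_z\|e_{z,k}\|^2\le10\cdot2^{-\lambda}\sigma^2$. Therefore
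$$\mathbb E_z\sum_{k\ge k_0}\tfrac12\mathcal D(\mathcal L_{p_z,k},\theta_k)\le K\big(\iota^2+10\cdot2^{-\lambda}\sigma^2\big).\tag{7}$$

*Its loss is large.* Let $p'_z=p[U,z,1]$ and $\bar p=\mathbb E_zp'_z$. Let $f'_k$ be $f_{\theta_k,k}$ with all outputs outside $y$ set to zero.

The laws $p_z$ and $p'_z$ have the same scores on $y$. The density ratio between their marginals is at least $15/16$ at all times, and every coordinate of $D_I$ is nonnegative. Thus
$$\mathcal L_{p_z,k}(\theta_k)\ge\tfrac{15}{16}\,\mathcal L_{p'_z,k}(f'_k).$$
The constant $c_{p'_z,k}$ does not depend on $z$. By (2) and $\mathcal L_{\bar p,k}\ge0$,
$$\mathbb E_z\mathcal L_{p'_z,k}(f'_k)\ge c_{p'_z,k}-c_{\bar p,k}.$$
At time $k_0h$ the parity still has mean at least $e^{-2}/2$. So Pinsker's inequality gives $\sum_{k\ge k_0}c_{p'_z,k}\ge e^{-4}/8-e^{-2\lambda}/4$. The $\chi^2$ bound gives $\sum_kc_{\bar p,k}\le D_{\rm KL}(\bar p\|U)\le2^{-\lambda}/4$. For large $\lambda$ we conclude that
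$$\mathbb E_z\sum_{k\ge k_0}\mathcal L_{p_z,k}(\theta_k)\ge2\cdot10^{-3}.$$

The per-step PL inequalities now show that the left side of (7) is at least $10^{-3}\mu$. Letting $\iota\to0$ gives $K\sigma^2/\mu\ge10^{-4}2^\lambda$. ∎

## E Second-Order Stationary Points

**Proposition 1.** *Suppose Assumption 4 holds and $\Theta=\mathbb R^P$. Take an efficient network and an efficient objective that satisfies Assumption 2 on $\mathcal P_\lambda$ with polynomial $\kappa$ and $\Delta$. Suppose also that $\nabla^2\mathcal R_p$ is $\kappa$-Lipschitz and is the mean of an efficient statistic. Fix an integer $c\ge1$ and put $\iota=\lambda^{-c}$. Then for large $\lambda$ there are $p\in\mathcal P_\lambda$ and $\theta$ with*
$$\mathcal L_p(\theta)\ge\tfrac18,\qquad\|\nabla\mathcal R_p(\theta)\|\le\iota,\qquad\nabla^2\mathcal R_p(\theta)\succeq-\iota I .$$

*Proof.* Suppose no such pair exists. Put $\eta=\iota^3/(12\kappa^2)$ and $N=\lceil6\Delta/\eta\rceil$, and change the update of Section 6.3 as follows.

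Estimate the gradient and Hessian of $\mathcal R_n$ at $\theta_n$. Let $e_1$ be the normalized gradient estimate. Let $e_2$ be a unit vector whose Rayleigh quotient for the Hessian estimate is within $\iota/8$ of the minimum. Use a fresh batch to choose, as $\theta_{n+1}$, the best of
$$\theta_n,\qquad\theta_n-\tfrac{\iota}{2\kappa}e_1,\qquad\theta_n\pm\tfrac\iota\kappa e_2 .$$
With polynomial batches and precision, selection and rounding cost $o(\eta)$ in expectation.

By Lemma 2(b) and (5), the following holds with probability $1-o(1)$. Both estimates are within $\iota/8$ of the corresponding derivatives for $p_n^0$ and for $p_n^1$, and $\mathcal L_{p_n^1}(\theta_n)\ge1/8$.

On this event our supposition forces one of two alternatives:

- $\langle\nabla\mathcal R_n,e_1\rangle\ge\iota/2$. Then the gradient candidate lowers $\mathcal R_n$ by at least $\iota^2/(8\kappa)\ge\eta$.
- $e_2^\top\nabla^2\mathcal R_n\,e_2\le-\iota/2$. Then one of the last two candidates lowers $\mathcal R_n$ by at least $\iota^3/(4\kappa^2)-\iota^3/(6\kappa^2)=\eta$.

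Off this event the candidate $\theta_n$ is still available. Hence $\mathbb E\,\mathcal R_n(\theta_{n+1})\le\mathbb E\,\mathcal R_n(\theta_n)-\eta/2$. Summing with (4) gives $3\Delta\le N\eta/2\le2\Delta+\mathrm{negl}$, a contradiction. ∎
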